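# Fast Queuing Policies: A Short Proof of the Convex Relaxation Bound under Compatible Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nguyen-Huu, Duong and Nguyen design fast queuing policies by replacing a non-convex problem with a convex one. Their main result bounds the difference between the two optimal values by an explicit constant $C$, and its proof tacitly treats the two feasible sets as equal. Assuming only that an optimal matrix of each problem is feasible for the other, we derive the bound from one eigenvector and one triangle inequality. The argument gives the sign of the difference and, for tolerances below the smallest target probability, a smaller constant. A two-state example shows that the bound is false if the tacit assumption is simply dropped. When the constraints allow transition rates to be lowered, we show that it suffices for the convex optimum to be feasible for the non-convex problem.**

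***Index Terms*—Queuing policy, convex relaxation, reversible Markov chain, spectral gap, change of measure.**

## I. Introduction

The delay and loss of a network flow depend on the distribution of packets in its queue. When traffic changes often, a protocol should bring this distribution close to a target $\pi^*$ in few steps. Nguyen-Huu, Duong and Nguyen [1] therefore seek the fastest reversible chain whose stationary distribution $\pi$ lies within $\epsilon$ of $\pi^*$. This problem, (P2), is not convex, so they solve a substitute, (P3). Their main result [1, Proposition 4] states that the optimal values satisfy $|\mu_2-\mu_3|\le C$.

**Change of Norm.** The proof in [1] applies Taylor's formula to the inverse square roots of the probabilities, multiplies out a matrix product, and estimates eight error terms. No expansion is needed. Each objective is a weighted operator norm. The two weights are comparable, and the two matrices being measured differ by rank one.

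**Feasible Sets.** Close objectives have close minima only if the feasible sets are suitably related. The last step in [1] uses $|\min\|A\|-\min\|B\||\le\max\|A-B\|$, which presumes a common feasible set. Read without any such assumption, the printed statement is false (Section V). We prove it under a condition that is weaker than equality of the feasible sets.

**Contribution:** We prove $0\le\mu_3-\mu_2\le C$ for every $\epsilon$ at which $C$ is defined, provided that an optimal matrix of each problem is feasible for the other. Proposition 2 and the first paragraph of the proof of Theorem 1 replace the whole of the original proof. The other results concern the hypotheses. Proposition 1 verifies one half of the proviso for the tridiagonal class and tolerance of [1]. Corollary 1 removes the other half for constraints that allow rates to be lowered. No result of [1] is used.

## II. Related Work

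**Fastest mixing chains.** Boyd, Diaconis and Xiao [2] cast the search for the fastest reversible chain with a prescribed stationary distribution as a norm minimization. Olesker-Taylor and Zanetti [3] show that an error in total variation can permit much faster mixing on a graph. The closest work is [1], which contains the only proof of the present bound known to us. That proof also uses $\|P\|_2=1$, which holds for a stochastic matrix only when it is doubly stochastic. Weighted norms avoid this step.

**Perturbation and comparison.** Our tools are classical. The eigenvector step is a case of Brauer's theorem on rank-one perturbations [4]. Comparison under a bounded change of measure is the idea of Holley and Stroock [5], and weighted norms are standard in Markov chain perturbation theory [6, Section 2.5]. Proposition 1 uses the usual balance of flow across a cut [7].

Proposition 3 uses the Metropolis–Hastings correction [8]. For the second largest eigenvalue, its estimate is known: see Madras and Piccioni [9, Proposition 2.3] and Kim and Rao [10, Theorem 1]. We handle the smallest eigenvalue in the same computation, using the quadratic form with a plus sign as in Diaconis and Saloff-Coste [11].

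## III. Preliminaries

### A. Weighted Norms

The state space is $\Omega=\{1,\dots,n\}$ with $n\ge2$. Distributions are column vectors with positive entries, as the objectives of [1] require. We write $D_\nu$ for the diagonal matrix with diagonal $\nu$.

*Definition 1 (Weighted norm):* For a distribution $\nu$, let $\langle f,g\rangle_\nu=\sum_i\nu_if_ig_i$. Both the resulting vector norm and the matrix norm it induces are denoted by $\|\cdot\|_\nu$. For a stochastic matrix $P$, set

$$F_\nu(P)=\|P-\mathbf 1\nu^T\|_\nu .$$

Since $\|f\|_\nu=\|D_\nu^{1/2}f\|_2$, we have

$$F_\nu(P)=\|D_\nu^{1/2}PD_\nu^{-1/2}-\sqrt\nu(\sqrt\nu)^T\|_2,$$

which is the expression used in [1].

### B. Reversibility and Mixing Rate

*Definition 2 (Reversibility):* A stochastic matrix $P$ is $\pi$-reversible if $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$. It is reversible if this holds for some $\pi$.

For such a matrix, $P-\mathbf 1\pi^T$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, so its norm is the largest modulus of its eigenvalues. This number,

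$$\mu(P)=F_\pi(P),$$

is the second largest eigenvalue modulus of $P$ [2].

## IV. Accuracy of the Convex Relaxation

### A. The Two Problems

Fix a target $\pi^*$ and tolerances $\epsilon>0$ and $\delta\ge0$. Let $\mathcal K$ be the set of stochastic matrices that satisfy the designer's other convex constraints. We keep the labels of [1] and, as there, assume that both problems have optimal solutions.

**Problem (P2).**

$$\mu_2=\min\{F_\pi(P):\ P\in\mathcal K,\ P\text{ is $\pi$-reversible},\ \|\pi-\pi^*\|_2\le\epsilon\}.$$

**Problem (P3).**

$$\mu_3=\min\{F_{\pi^*}(P):\ P\in\mathcal K,\ P\text{ is reversible},\ \|\pi^{*T}P-\pi^{*T}\|_2\le\delta\}.$$

The variables of (P2) are $P$ and $\pi$. We call $P$ feasible for (P2) if some pair $(P,\pi)$ is feasible. Two conditions relate the problems:

- **(H1)** Some optimal matrix of (P3) is feasible for (P2).
- **(H2)** Some optimal matrix of (P2) is feasible for (P3).

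Both hold if the problems have the same feasible matrices. Condition (H1) is the explicit requirement by which $\delta$ is chosen in [1]. The following proposition confirms it for the value given in [1, Corollary 2], without spectral or conductance estimates.

*Proposition 1 (Choice of $\delta$):* Let $0<\alpha<\beta<1$. Suppose that every $P\in\mathcal K$ is tridiagonal, with $\alpha\le P_{ij}\le\beta$ for $|i-j|=1$. If $\delta\le2\epsilon\,\alpha^{(5n-1)/2}/\sqrt\beta$, then (H1) holds.

*Proof:* See Appendix. ■

### B. The Approximation Bound

Let $\pi^*_{\min}$ and $\pi^*_{\max}$ be the smallest and largest entries of $\pi^*$, and let $\Delta=\epsilon/\sqrt{\pi^*_{\min}}$. The constant of [1], defined for $\epsilon\ne\pi^*_{\min}$, is

$$C=\frac{\Delta(2\sqrt{\pi^*_{\min}}-\Delta)}{(\sqrt{\pi^*_{\min}}-\Delta)^2}+(\sqrt{\pi^*_{\max}}+2\Delta)\frac{\Delta^2}{(\pi^*_{\min})^{3/2}}+n\Delta(2\sqrt{\pi^*_{\max}}+3\Delta).$$

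Put $t=\epsilon/\pi^*_{\min}$. Then $\Delta=t\sqrt{\pi^*_{\min}}\le t$, and the first term of $C$ equals $t(2-t)/(1-t)^2$. Hence, for $t<1$,

$$C_0:=\frac{t}{1-t}+t=\frac{t(2-t)}{1-t}<C. \tag{1}$$

We first compare the two objectives at a single matrix.

*Proposition 2 (Comparison of objectives):* Let $P$ be $\pi$-reversible.

(a) We have $\mu(P)\le1$ and $\mu(P)\le F_{\pi^*}(P)$.

(b) If $\|\pi-\pi^*\|_2\le\epsilon<\pi^*_{\min}$, then $F_{\pi^*}(P)\le\mu(P)+C_0$.

*Proof:* See Appendix. ■

Applying this to the optimal matrices gives the main result.

*Theorem 1 (Approximation bound):* Assume (H1) and (H2), and let $\epsilon\neq\pi^*_{\min}$. Then

$$0\le\mu_3-\mu_2\le C,$$

and in particular $|\mu_2-\mu_3|\le C$. If $\epsilon<\pi^*_{\min}$, then $C$ can be replaced by $C_0$.

*Proof:* See Appendix. ■

### C. Queuing Policies Whose Rates Can Be Lowered

When $\delta$ is small, an optimal pair $(P,\pi)$ of (P2) may violate the constraint of (P3). We can then pass to its Metropolis–Hastings correction $R$, defined by

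$$R_{ij}=\min\Big\{P_{ij},\ \frac{\pi_j^*P_{ji}}{\pi_i^*}\Big\}\quad(i\ne j),\qquad R_{ii}=1-\sum_{j\ne i}R_{ij}. \tag{2}$$

*Proposition 3 (Corrected policy):* Let $\epsilon<\pi^*_{\min}$ and let $(P,\pi)$ be optimal for (P2). If $R\in\mathcal K$, then for every $\delta\ge0$,

$$\mu_3\le\mu_2+\frac{2t}{1+t}(1-\mu_2)\le\mu_2+C_0 .$$

*Proof:* See Appendix. ■

Call $\mathcal K$ *closed under slowing* if moving probability from off-diagonal entries to the diagonal of the same row never takes a matrix out of $\mathcal K$. In that case $R\in\mathcal K$. The proof of Theorem 1 uses (H2) only to obtain $\mu_3\le\mu_2+C_0$ for $t<1$, so we have the following.

*Corollary 1:* If $\mathcal K$ is closed under slowing, then Theorem 1 holds without (H2).

The corollary covers any combination of:

- the tridiagonal pattern;
- upper limits on off-diagonal entries;
- the realizability constraints $P_{i,i+1}<aP_{i,i-1}+b$ of [1, (20)], in which $a<0$.

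It does not cover positive lower limits, such as $\alpha$ in Proposition 1. With such limits and $\epsilon<\pi^*_{\min}$, we prove the upper bound only when (H2) holds or $R\in\mathcal K$.

## V. Evaluation on a Two-State Queue

We now show that (H2) cannot be omitted for arbitrary convex constraints, even with the value of $\delta$ prescribed in [1]. Take $\pi^*=(\tfrac12,\tfrac12)^T$ and $\epsilon=0.01$. Then $t=0.02$, $C\approx0.083$ and $C_0\approx0.040$. Let $\mathcal K$ be the segment

$$P_s=(1-s)\begin{pmatrix}0.9&0.1\\0.1&0.9\end{pmatrix}+s\begin{pmatrix}0.495&0.505\\0.495&0.505\end{pmatrix},\qquad0\le s\le1 .$$

Every $P_s$ is reversible, and $\mu(P_s)=0.8(1-s)$. All entries lie between $\alpha=0.1$ and $\beta=0.9$. The prescribed tolerance is therefore $\delta=\tfrac23\cdot10^{-4}\epsilon$, and (H1) holds by Proposition 1.

The stationary distribution of $P_1$ is at distance $\epsilon/\sqrt2$ from $\pi^*$, so $\mu_2=0$. On the other hand,

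$$\|\pi^{*T}P_s-\pi^{*T}\|_2=s\epsilon/\sqrt2 .$$

Thus $P_0$ is feasible for (P3), and every feasible $P_s$ has $s<10^{-4}$. Proposition 2(a) now gives

$$\mu_3-\mu_2>0.79>C .$$

## VI. Conclusion

When an optimal matrix of each problem is feasible for the other, the approximation bound of [1] reduces to a comparison of two weighted norms. If the constraints are closed under slowing, the requirement that [1] places on $\delta$ is enough. For general convex constraints it is not, and a further condition such as (H2) is needed.

## Appendix

### Proposition 1

*Proof:* Let $P$ be feasible for (P3) and $\pi$-reversible, and put $r^T=\pi^{*T}P-\pi^{*T}$. Since $\beta>\alpha$, we have $\|r\|_2\le\delta\le2\epsilon\alpha^{5n/2-1}$. We must show that $\|\pi^*-\pi\|_2\le\epsilon$.

If $n=2$, then $r=-(P_{12}+P_{21})(\pi^*-\pi)$, so $\|\pi^*-\pi\|_2\le\delta/(2\alpha)\le\epsilon$.

Let $n\ge3$, which forces $\alpha\le\frac12$. Write $c_i=\pi_iP_{i,i+1}=\pi_{i+1}P_{i+1,i}$ for the flows on the $n-1$ edges. An edge at the most likely state has flow at least $\alpha/n$, and each flow is at least $\alpha$ times an adjacent one. Hence $c_i\ge\alpha^{n-1}/n$.

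With $u_i=\pi_i^*/\pi_i$, the net flow into $\{1,\dots,i\}$ under $\pi^*$ is

$$c_i(u_{i+1}-u_i)=r_1+\dots+r_i .$$

The entries of $r$ sum to zero, so this has modulus at most $\frac12\|r\|_1\le\frac12\sqrt n\,\delta$. As $u$ has $\pi$-mean 1,

$$\|\pi^*-\pi\|_2\le\sum_i\pi_i|u_i-1|\le\sum_{i<n}|u_{i+1}-u_i|\le(n-1)n^{3/2}\alpha^{3n/2}\epsilon\le\epsilon .$$

The last step uses $\alpha\le\frac12$ and $(n-1)^2n^3\le8^n$. ■

### Proposition 2

*Proof:* (a) We may assume $\mu(P)>0$. Choose $v\ne0$ with $v^T(P-\mathbf 1\pi^T)=\lambda v^T$ and $|\lambda|=\mu(P)$. Multiplying on the right by $\mathbf 1$ gives $v^T\mathbf 1=0$. So $\lambda$ is also an eigenvalue of $P$ and of $P-\mathbf 1\pi^{*T}$, with the same left eigenvector. The first fact gives $|\lambda|\le1$, and the second gives $|\lambda|\le F_{\pi^*}(P)$.

(b) Since $|\pi_i-\pi_i^*|\le\epsilon\le t\pi_i^*$, we have

$$(1-t)\pi_i^*\le\pi_i\le(1+t)\pi_i^*. \tag{3}$$

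Hence, for every matrix $X$,

$$\|X\|_{\pi^*}\le\sqrt{\frac{1+t}{1-t}}\,\|X\|_\pi\le\frac{\|X\|_\pi}{1-t}.$$

Also $|(\pi-\pi^*)^Tf|\le\epsilon\|f\|_2\le\Delta\|f\|_{\pi^*}$ for every $f$. The triangle inequality, with $\mu(P)\le1$ and $\Delta\le t$, gives

$$F_{\pi^*}(P)\le\|P-\mathbf 1\pi^T\|_{\pi^*}+\|\mathbf 1(\pi-\pi^*)^T\|_{\pi^*}\le\frac{\mu(P)}{1-t}+\Delta\le\mu(P)+C_0 .\qquad■$$

### Theorem 1

*Proof:* Let $Q$ be the optimal matrix of (P3) given by (H1), and let $P$ be the optimal matrix of (P2) given by (H2). By Proposition 2(a),

$$\mu_2\le\mu(Q)\le F_{\pi^*}(Q)=\mu_3 .$$

If $t<1$, then by Proposition 2(b) and (1),

$$\mu_3\le F_{\pi^*}(P)\le\mu_2+C_0<\mu_2+C .$$

It remains to treat $t>1$. This case lies outside the argument of [1], which needs $\sqrt{\pi^*_{\min}}-\Delta>0$, and a crude estimate suffices. Let $(Q,\pi)$ be feasible for (P2). From $\pi_i^*\le2\pi_i+(\pi_i-\pi_i^*)^2/\pi_i^*$ and $\pi^TQ=\pi^T$, we get

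$$(\pi^{*T}Q)_j\le2\pi_j+\Delta^2\le(2+2t+t^2)\pi_j^*\le5t^2\pi_j^* .$$

By Jensen's inequality, $\|Qf\|_{\pi^*}^2\le\sum_j(\pi^{*T}Q)_jf_j^2\le5t^2\|f\|_{\pi^*}^2$. Now $Q-\mathbf 1\pi^{*T}=Q(I-\mathbf 1\pi^{*T})$, and the last factor is an orthogonal projection for $\langle\cdot,\cdot\rangle_{\pi^*}$. Thus $\mu_3\le\sqrt5\,t$.

The first two terms of $C$ give $C\ge(1-t)^{-2}-1+t^2+2t^3$. This is at least $t^2+2t^3$ for $1<t\le2$, and at least $2t^3$ for $t\ge2$. In both cases $C\ge3t\ge\mu_3\ge\mu_3-\mu_2$. ■

### Proposition 3

*Proof:* By (2), $R$ is $\pi^*$-reversible, so $\pi^{*T}R=\pi^{*T}$. It is therefore feasible for (P3), and $\mu_3\le\mu(R)$. By (3), the reversibility of $P$, and $R_{ii}\ge P_{ii}$,

$$(1+t)\,\pi_i^*R_{ij}\ge\pi_iP_{ij}\qquad\text{for all }i,j. \tag{4}$$

We may assume $\mu(R)>0$. Choose $\sigma\in\{1,-1\}$ and $f$ such that $Rf=\sigma\mu(R)f$, $\pi^{*T}f=0$ and $\|f\|_{\pi^*}=1$. Put $m=\pi^Tf$ and $g=f-m\mathbf 1$, so that $\pi^Tg=0$. By (4),

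$$\begin{aligned}(1+t)(1-\mu(R))&=\frac{1+t}2\sum_{i,j}\pi_i^*R_{ij}(f_i-\sigma f_j)^2\\&\ge\frac12\sum_{i,j}\pi_iP_{ij}(f_i-\sigma f_j)^2\\&=\|g\|_\pi^2-\sigma\langle g,Pg\rangle_\pi+(1-\sigma)m^2\\&\ge(1-\mu_2)\|g\|_\pi^2 .\end{aligned}$$

By (3), $\|g\|_\pi^2\ge(1-t)\|g\|_{\pi^*}^2=(1-t)(1+m^2)\ge1-t$. Therefore

$$\mu_3\le\mu(R)\le1-\frac{1-t}{1+t}(1-\mu_2)=\mu_2+\frac{2t}{1+t}(1-\mu_2).$$

The last term is at most $2t\le C_0$. ■

## References

[1] D. Nguyen-Huu, T. Duong, and T. Nguyen, "Network protocol designs: fast queuing policies via convex relaxation," *IEEE Trans. Commun.*, 2014, doi:10.1109/TCOMM.2013.120713.130450.

[2] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, no. 4, pp. 667–689, 2004.

[3] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816, 2021.

[4] A. Brauer, "Limits for the characteristic roots of a matrix. IV: Applications to stochastic matrices," *Duke Math. J.*, vol. 19, no. 1, pp. 75–91, 1952.

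[5] R. Holley and D. Stroock, "Logarithmic Sobolev inequalities and stochastic Ising models," *J. Stat. Phys.*, vol. 46, pp. 1159–1194, 1987.

[6] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Spectral methods for data science: a statistical perspective," arXiv:2012.08496, 2020.

[7] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[8] W. K. Hastings, "Monte Carlo sampling methods using Markov chains and their applications," *Biometrika*, vol. 57, pp. 97–109, 1970.

[9] N. Madras and M. Piccioni, "Importance sampling for families of distributions," *Ann. Appl. Probab.*, vol. 9, pp. 1202–1225, 1999.

[10] M. Kim and V. Rao, "Spectral gap inheritance for Metropolis–Hastings with reversible proposals," arXiv:2611.02381, 2026.

[11] P. Diaconis and L. Saloff-Coste, "Comparison theorems for reversible Markov chains," *Ann. Appl. Probab.*, vol. 3, pp. 696–730, 1993.
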